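\documentclass[10pt, letterpaper, twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[nospace]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{^{\text{T}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bTh}{\boldsymbol{\Theta}}

\title{A Short Convergence Proof for Decentralized Smoothing ADMM with Non-Convex Sparse Penalties}
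\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The decentralized smoothing alternating direction method of multipliers (DSAD) of Mirzaeifard, Ghaderyan, and Werner fits sparse quantile regression models over a network, using the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD). This letter gives an elementary, self-contained proof that all of its primal and dual iterates converge. The proof consists of one descent inequality, summed with three different weights, and linear algebra for quadratic polynomials. It uses no external convergence theorem and does not assume bounded iterates. The original theorem needs a correction, because its consensus threshold is valid only on networks with edge expansion at least one. We prove the theorem on all such networks under weaker parameter conditions, give a counterexample on every other network, and provide thresholds that yield the full conclusion on any connected network.
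\end{abstract}

\section{Introduction}
Sensor networks often have to estimate a common model from data that cannot be pooled. Quantile regression suits this task when the noise is heavy-tailed, and penalties such as MCP \cite{zhang} and SCAD \cite{fan} select predictors with less bias than the $l_1$ norm. The resulting objective is neither smooth nor convex. DSAD \cite{dsad} handles it by coupling neighboring nodes through a total variation term and running the alternating direction method of multipliers (ADMM) with a smoothing parameter of order $k^{-1/2}$.

The main theorem of \cite{dsad} asserts that DSAD converges to a Karush--Kuhn--Tucker (KKT) point of the centralized problem. Its proof tracks the smoothed augmented Lagrangian and relies on the centralized analysis in \cite[Lemma 9, Theorem 2]{siad}. It infers convergence from increments of order $o(k^{-3/4})$. Such increments need not be summable, so a complete proof requires a further argument.

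General results do not supply that argument. Variable-smoothing iterations can fail to converge even when all their cluster points are stationary \cite{taocounter}. The lifted Kurdyka--\L{}ojasiewicz analysis of \cite{taokl} gives primal convergence of a related method on compact sets, for smoothing of order $k^{-r}$ with $1/2<r\le1$. The framework of \cite{xlp} assumes bounded iterates, and its exponent condition fails when the step size and the smoothing error both have order $k^{-1/2}$.

Our approach is to track the \emph{ordinary} Lagrangian, with no smoothing and no augmentation. This function does not change with $k$, and it has finitely many quadratic pieces. Several ingredients are known. The dual description of Huber smoothing is classical \cite{pinar,nesterov}. Potentials containing a quadratic dual term or a squared increment appear in \cite{blt} and \cite{botnguyen}, respectively. Our first error bound is the \L{}ojasiewicz inequality for quadratics, applied piece by piece as Li and Pong do for MCP and SCAD \cite{lipong}. Cut conditions for total variation consensus appear in \cite{bbj}. We prove what we need of each.

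The contributions of this letter are:
\begin{itemize}
\item A short proof that the whole primal and dual sequences of DSAD converge, on every network and for every total variation weight.
\item A proof of the centralized KKT conditions of \cite[Theorem 1]{dsad}, under the original threshold when the edge expansion is at least one, and under corrected thresholds on all connected networks.
\item A counterexample showing that the original statement is false on every network with edge expansion below one.
\end{itemize}

\noindent\textit{\textbf{Mathematical Notations}}: Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean norm, $\|\bA\|_\infty$ for the largest absolute row sum, and $\bA^{+}$ for the pseudoinverse. The normal cone of a convex set $\mathcal C$ is $N_{\mathcal C}$. If $g+\frac{\rho}{2}\|\cdot\|^2$ is convex and finite, then $\partial g(\bw)=\partial(g+\frac\rho2\|\cdot\|^2)(\bw)-\rho\bw$; this map has convex values and a closed graph. Constants in $O(\cdot)$ may depend on the problem and the run, but not on iteration indices.

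\section{Problem formulation}
Let $\mathcal G$ be an undirected graph with nodes $1,\dots,L$, edge set $\mathcal E$, and neighborhoods $\mathcal N_l$. Node $l$ holds responses $\by^{(l)}\in\mathbb R^M$ and a matrix $\bX^{(l)}\in\mathbb R^{M\times(P+1)}$ whose last column is all ones. Stacking these gives $\by$ and $\bX$, with $n=LM$ rows. For $\tau\in(0,1)$, let $\rho_\tau(z)=\frac12|z|+(\tau-\frac12)z$ and $\bar\tau=\max\{\tau,1-\tau\}$.

The penalty is $P_{\lambda,\gamma}(\bw)=\sum_{p=1}^Pg(w_p)$. Here $g$ is even and continuous, $g(0)=0$, and for $w>0$,
\begin{equation*}
g'(w)=\begin{cases}(\lambda-w/\gamma)_+&\text{(MCP)},\\
\min\{\lambda,(\gamma\lambda-w)_+/(\gamma-1)\}&\text{(SCAD)}.\end{cases}
\end{equation*}
Thus $g$ is nonnegative, $\lambda$-Lipschitz, and nondecreasing in $|w|$. Away from zero it is continuously differentiable and consists of finitely many concave polynomial pieces of degree at most two. Moreover, $g(w)+\frac\rho2w^2$ is convex, with $\rho=1/\gamma$ for MCP and $\rho=1/(\gamma-1)$ for SCAD.

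With the penalty weight $M$ used in its updates, DSAD addresses the problem
\begin{align}
\min\quad&\sum_{l=1}^L\Big(\sum_{i=1}^M\rho_\tau(z_{l,i})+MP_{\lambda,\gamma}(\bw_l)\Big)\nonumber\\
&\qquad+\omega\sum_{\{l,j\}\in\mathcal E}\|\bg_{lj}-\bg_{jl}\|_1\label{eq:problem}\\
\text{s.t.}\quad&\bz_l+\bX^{(l)}\bw_l=\by^{(l)},\quad \bg_{lj}=\bw_l\ \ (j\in\mathcal N_l),\nonumber
\end{align}
where $\omega>0$. The consensus condition in \cite{dsad} is $\omega>\Gamma$, with
\begin{equation}
\Gamma=\bar\tau\max_l\|(\bX^{(l)})\T\|_\infty+M\lambda .
\end{equation}
Let $e(\mathcal S)$ be the number of edges leaving a node set $\mathcal S$. The edge expansion of $\mathcal G$ is
\begin{equation}\label{eq:chi}
\chi=\min_{1\le|\mathcal S|\le L/2}e(\mathcal S)/|\mathcal S|,
\end{equation}
with $\chi=\infty$ when $L=1$.

\section{Decentralized Smoothing ADMM}
Let $h(\bz,\mu)=\sum_if(z_i,\mu)$, where $f(z,\mu)=|z|$ for $|z|\ge\mu$ and $f(z,\mu)=\frac{z^2}{2\mu}+\frac\mu2$ otherwise. Up to terms free of the primal variables, the smoothed augmented Lagrangian of \cite{dsad} is
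\begin{align}
\bar{\mathcal L}={}&\sum_{l=1}^L\Big(\tfrac12h(\bz_l,\mu)+(\tau-\tfrac12)\mathbf 1\T\bz_l+MP_{\lambda,\gamma}(\bw_l)\nonumber\\
&\quad+\tfrac{\sigma_\Psi}2\|\bz_l+\bX^{(l)}\bw_l-\by^{(l)}+\bPsi_l/\sigma_\Psi\|^2\nonumber\\
&\quad+\tfrac{\sigma_\xi}2\sum_{j\in\mathcal N_l}\|\bw_l-\bg_{lj}+\bxi_{lj}/\sigma_\xi\|^2\Big)\nonumber\\
&+\omega\sum_{\{l,j\}\in\mathcal E}h(\bg_{lj}-\bg_{jl},\mu).\label{eq:AL}
\end{align}
Algorithm~\ref{alg} states DSAD through the block minimizations that define it, since the closed forms printed in \cite{dsad} contain misprints. If a minimizer is not unique, any choice is allowed.

\begin{algorithm}[t]
\caption{DSAD \cite{dsad}}\label{alg}
Choose $c,d,\beta>0$ and any initial point\;
\For{$k=1,2,\dots$}{
Set $\sigma_\Psi=c\sqrt k$, $\sigma_\xi=d\sqrt k$, $\mu=\beta/\sqrt k$\;
At each node, minimize \eqref{eq:AL} over $w_{l,1},\dots,w_{l,P+1}$, one after another\;
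Minimize \eqref{eq:AL} over each $\bz_l$ and each pair $(\bg_{lj},\bg_{jl})$\;
$\bPsi_l\leftarrow\bPsi_l+\sigma_\Psi(\bz_l+\bX^{(l)}\bw_l-\by^{(l)})$ for all $l$\;
$\bxi_{lj}\leftarrow\bxi_{lj}+\sigma_\xi(\bw_l-\bg_{lj})$ for all $l$ and $j\in\mathcal N_l$\;
}
\end{algorithm}

The hypotheses of \cite[Theorem 1]{dsad} imply those in the first sentence of the theorem below. That result assumes $\beta c\ge\sqrt{3/2}$ and $\beta d\ge\sqrt{20}\,\omega$, and its lower bound on $\sigma_\xi$ requires nonzero columns. Its KKT conditions use the sign opposite to that of the dual update, so we set $\bPsi_l^*=-\lim_k\bPsi_l^{(k)}$. All other starred variables are ordinary limits.

\begin{theorem}[Global Convergence]\label{thm}
Suppose that no $\bX^{(l)}$ has a zero column, $\beta c>1$, and $\beta d>4\omega$.

(a) All iterates of Algorithm~\ref{alg} converge. The limits are feasible for \eqref{eq:problem} and satisfy
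\begin{subequations}\label{eq:local}
\begin{align}
&(\bX^{(l)})\T\bPsi_l^*-\sum_{j\in\mathcal N_l}\bxi_{lj}^*\in M\partial P_{\lambda,\gamma}(\bw_l^*),\label{eq:locala}\\
&\Psi_{l,i}^*\in\partial\rho_\tau(z_{l,i}^*),\label{eq:localb}\\
&\bxi_{lj}^*=-\bxi_{jl}^*\in\omega\,\partial\|\cdot\|_1(\bw_l^*-\bw_j^*).\label{eq:localc}
\end{align}
\end{subequations}

(b) Suppose also that $\mathcal G$ is connected and that
\begin{equation}\label{eq:threshold}
\chi\omega>\Gamma\qquad\text{or}\qquad\omega>\bar\tau\|\bX\T\|_\infty .
\end{equation}
Then all $\bw_l^*$ equal one vector $\bw^*$, and the stacked limits satisfy
\begin{subequations}\label{eq:kkt}
\begin{align}
&\bX\T\bPsi^*\in n\,\partial P_{\lambda,\gamma}(\bw^*),\label{eq:kkta}\\
&\bPsi^*\in\partial\textstyle\sum_{i=1}^n\rho_\tau(z_i^*),\\
&\bz^*+\bX\bw^*-\by=\mathbf 0.\label{eq:kktc}
\end{align}
\end{subequations}
In particular, $\omega>\Gamma$ suffices whenever $\chi\ge1$.
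\end{theorem}

\begin{proof}
We first rescale so that nodes and edges can be treated together. Put $t_k=k^{-1/2}$, let $\bx$ stack the $\bw_l$, and let $R(\bx)=M\sum_lP_{\lambda,\gamma}(\bw_l)$. Define $\bA\bx-\bb$, $\bu$, and $\bq$ with one block for each node and two blocks, marked $\pm$, for each edge with $l<j$:
\begin{equation*}
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cc}
&\text{node}&\text{edge}\\\hline
\bA\bx-\bb&\sqrt c\,(\by^{(l)}-\bX^{(l)}\bw_l)&\sqrt{d/2}\,(\bw_l\pm\bw_j)\\
\bu&\sqrt c\,\bz_l&\sqrt{d/2}\,(\bg_{lj}\pm\bg_{jl})\\
\bq&-\bPsi_l/\sqrt c&(\bxi_{lj}\pm\bxi_{jl})/\sqrt{2d}
\end{array}
\end{equation*}
Assign to each row $i$ an interval and a weight:
\begin{equation*}
(\mathcal C_i,\theta_i)=\begin{cases}
([\tau-1,\tau]/\sqrt c,\ 2\beta c)&\text{node},\\
(\sqrt{2/d}\,[-\omega,\omega],\ \beta d/(2\omega))&\text{edge }-,\\
(\{0\},\ 3)&\text{edge }+.
\end{cases}
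\end{equation*}
Let $\mathcal C=\prod_i\mathcal C_i$ have center $\bmm$, and let $\bTh=\operatorname{diag}(\theta_i)$. Then $\mathbf 0\in\mathcal C$, no column of $\bA$ vanishes, and $\theta:=\min_i\theta_i>2$.

At iteration $k$, up to terms free of $(\bx,\bu)$, \eqref{eq:AL} equals
\begin{equation*}
R(\bx)+H_k(\bu)+\tfrac1{2t_k}\|\bA\bx-\bb-\bu+t_k\bq_{k-1}\|^2,
\end{equation*}
where $H_k$ collects the smoothed loss and total variation terms. The derivative of $f(\cdot,\mu)$ at $z$ is the projection of $z/\mu$ onto $[-1,1]$. Hence $\nabla H_k(\bu)$ is the projection of $\bmm+\bTh^{-1}\bu/t_k$ onto $\mathcal C$.

Write $\bdel_k=\bq_k-\bq_{k-1}$. The dual update reads
\begin{equation}\label{eq:dual}
\bA\bx_k-\bb-\bu_k=t_k\bdel_k,
\end{equation}
so the $\bu$-update gives $\bq_k=\nabla H_k(\bu_k)$. Equivalently, $\bq_k\in\mathcal C$ and
\begin{equation}\label{eq:normal}
\bA\bx_k-\bb-t_k\big(\bTh(\bq_k-\bmm)+\bdel_k\big)\in N_{\mathcal C}(\bq_k).
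\end{equation}
With $\bv_k=(\bx_k-\bx_{k-1})/t_k$, define
\begin{align*}
\ell_k&=R(\bx_k)+\bq_k\T(\bA\bx_k-\bb),\\
B_k&=\tfrac\theta4\|\bdel_k\|^2-\tfrac12(\bq_k-\bmm)\T\bTh(\bq_k-\bmm),\\
r_k&=\big(\|\bv_k\|^2+\|\bdel_k\|^2+\|\bdel_{k-1}\|^2\big)^{1/2}.
\end{align*}
Since $\mathcal C$ is bounded, so are $\bq_k$, $\bdel_k$, and $B_k$. Pairing \eqref{eq:normal} with $\bq_k$, and using $\mathbf 0\in\mathcal C$ and $R\ge0$, shows that $\ell_k$ is bounded below. The rest of the proof has four steps, and $k$ is sufficiently large throughout.

\smallskip
\noindent{\em Step 1. Descent of the Lagrangian:}
Let $\nu=t_{k-1}/t_k$, which tends to $1$. By \eqref{eq:dual}, $\bx_k$ results from one sweep of coordinate minimization, started at $\bx_{k-1}$, on
\begin{equation*}
R(\bx)+(\bq_{k-1}+\nu\bdel_{k-1})\T\bA\bx+\tfrac1{2t_k}\|\bA(\bx-\bx_{k-1})\|^2 .
\end{equation*}
At every point of the sweep, the smooth part has gradient $\bA\T\bq_k+O(r_k)$. As $R$ is separable, coordinate optimality gives
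\begin{equation}\label{eq:stat}
\operatorname{dist}\big(-\bA\T\bq_k,\partial R(\bx_k)\big)=O(r_k).
\end{equation}
The $i$th scalar problem is strongly convex with modulus $\|\bA_{:,i}\|^2/t_k-M\rho\ge2\alpha/t_k$, for a fixed $\alpha>0$. The sweep therefore lowers its objective by at least $\alpha t_k\|\bv_k\|^2$. Rearranging,
\begin{align*}
&R(\bx_k)-R(\bx_{k-1})+\bq_k\T\bA(\bx_k-\bx_{k-1})\\
&\quad\le t_k\big((\bdel_k-\nu\bdel_{k-1})\T\bA\bv_k-\tfrac12\|\bA\bv_k\|^2-\alpha\|\bv_k\|^2\big)\\
&\quad\le t_k\big(\tfrac12\|\bdel_k-\nu\bdel_{k-1}\|^2-\alpha\|\bv_k\|^2\big).
\end{align*}
Testing \eqref{eq:normal} at index $k-1$ against $\bq_k\in\mathcal C$ gives
\begin{equation*}
\bdel_k\T(\bA\bx_{k-1}-\bb)\le t_{k-1}\bdel_k\T\big(\bTh(\bq_{k-1}-\bmm)+\bdel_{k-1}\big).
\end{equation*}
The two left-hand sides add up to $\ell_k-\ell_{k-1}$. Divide their sum by $t_{k-1}$ and add the inequality
\begin{equation*}
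B_k-B_{k-1}\le-\bdel_k\T\bTh(\bq_{k-1}-\bmm)-\tfrac\theta4\big(\|\bdel_k\|^2+\|\bdel_{k-1}\|^2\big),
\end{equation*}
which follows from $\bTh\succeq\theta\mathbf I$. All cross terms cancel, and the right-hand side becomes
\begin{equation*}
-\tfrac\alpha\nu\|\bv_k\|^2-\big(\tfrac\theta4-\tfrac1{2\nu}\big)\|\bdel_k\|^2-\big(\tfrac\theta4-\tfrac\nu2\big)\|\bdel_{k-1}\|^2 .
\end{equation*}
Since $\theta>2$, there is a constant $a>0$ such that
\begin{equation}\label{eq:descent}
\sqrt{k-1}\,(\ell_k-\ell_{k-1})+B_k-B_{k-1}\le-a\,r_k^2 .
\end{equation}

\smallskip
\noindent{\em Step 2. Error bounds:}
Put $\epsilon_k=r_k+t_k$. We prove two implications:
\begin{align}
\ell_k\to\ell^*\in\mathbb R\ &\Longrightarrow\ \ell_k-\ell^*=O(\epsilon_k^2),\label{eq:eb1}\\
r_k\to0\ &\Longrightarrow\ \bq_k-\bq^*=O(\epsilon_k)\text{ for some }\bq^*.\label{eq:eb2}
\end{align}
Sort the indices $k$ into finitely many classes as follows. For each entry of $\bx_k$, record whether it is zero and, if not, a polynomial piece of its penalty that contains it. (An intercept has penalty zero.) For each entry of $\bq_k$, record which endpoint of $\mathcal C_i$ it equals, if any. Finite classes can be ignored.

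Fix an infinite class. On it, the zero entries of $\bx_k$ and the endpoint entries of $\bq_k$ are constant. Let a hat denote restriction to the remaining entries. Then $\ell_k=Q(\hat\bx_k,\hat\bq_k)$ for a single polynomial $Q$ with constant Hessian
\begin{equation*}
\mathbf S=\begin{bmatrix}-\mathbf D&\hat\bA\T\\\hat\bA&\mathbf 0\end{bmatrix},\qquad\mathbf D\succeq\mathbf 0,
\end{equation*}
because the pieces of $g$ are concave. At $(\hat\bx_k,\hat\bq_k)$, \eqref{eq:stat} and \eqref{eq:normal} give
\begin{equation}\label{eq:grad}
\nabla_{\hat\bx}Q=O(r_k),\quad
\nabla_{\hat\bq}Q=t_k\big(\hat\bTh(\hat\bq_k-\hat\bmm)+\hat\bdel_k\big).
\end{equation}
In particular, $\nabla Q=O(\epsilon_k)$ there.

If $\inf\epsilon_k>0$ on the class, \eqref{eq:eb1} is trivial on it. Otherwise, the range of the affine map $\nabla Q$, being closed, contains zero. Let $(\bar\bx,\bar\bq)$ be a critical point. Then
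\begin{equation*}
\ell_k-Q(\bar\bx,\bar\bq)=\tfrac12(\nabla Q)\T\mathbf S^+\nabla Q=O(\epsilon_k^2).
\end{equation*}
A subsequence with $\epsilon_k\to0$ shows that $Q(\bar\bx,\bar\bq)=\ell^*$. This proves \eqref{eq:eb1}.

Now let $r_k\to0$, so that every infinite class has such a critical point. For $j,k$ in one class, put $\bet=\hat\bq_k-\hat\bq_j$ and $\epsilon=\epsilon_k+\epsilon_j$. Any $(\bx',\bq')\in\ker\mathbf S$ satisfies $(\bx')\T\mathbf D\bx'=(\bq')\T\hat\bA\bx'=0$, and hence $\hat\bA\T\bq'=\mathbf D\bx'=\mathbf 0$. The linear map $(\bx',\bq')\mapsto\hat\bA\T\bq'$ therefore factors through $\mathbf S$. Since $\mathbf S(\hat\bx_k-\hat\bx_j,\bet)=O(\epsilon)$ by \eqref{eq:grad}, we get $\hat\bA\T\bet=O(\epsilon)$.

Next, $\nabla_{\hat\bq}Q=\hat\bA(\hat\bx-\bar\bx)$ always lies in the range of $\hat\bA$. By \eqref{eq:grad}, so does $\bze=\hat\bTh\bet+\hat\bdel_k-\hat\bdel_j$. Thus $\bze=\hat\bA\hat\bA^+\bze$, and
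\begin{align*}
\theta\|\bet\|^2\le\bet\T\hat\bTh\bet&=(\hat\bA\T\bet)\T\hat\bA^+\bze-\bet\T(\hat\bdel_k-\hat\bdel_j)\\
&=O(\epsilon\|\bet\|+\epsilon^2).
\end{align*}
It follows that $\bq_k-\bq_j=O(\epsilon_k+\epsilon_j)$. So $\bq_k$ converges along each class and is within $O(\epsilon_k)$ of the limit for its class. These finitely many limits coincide, because $\bdel_k\to0$ eventually prevents jumps between disjoint small neighborhoods of them. This proves \eqref{eq:eb2}.

\smallskip
\noindent{\em Step 3. Convergence of the iterates:}
For constants $s$, $\bar\ell$, and $\bar B$, let
\begin{equation*}
E_k=k^{s+1/2}(\ell_k-\bar\ell)+k^s(B_k-\bar B).
\end{equation*}
Multiplying \eqref{eq:descent} by $(k-1)^s$ gives
\begin{equation}\label{eq:weighted}
E_k-E_{k-1}\le-a(k-1)^sr_k^2+F_k,
\end{equation}
where
\begin{align*}
F_k={}&\big(k^{s+1/2}-(k-1)^{s+1/2}\big)(\ell_k-\bar\ell)\\
&+\big(k^s-(k-1)^s\big)(B_k-\bar B).
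\end{align*}
Suppose that $\sum|F_k|<\infty$ and that $E_k$ is bounded below along a subsequence. Then the nonincreasing sequence $E_k+\sum_{j>k}F_j$ converges. Hence $E_k$ converges and $\sum k^sr_k^2<\infty$. We apply this three times.

(i) Take $s=-\frac12$ and $\bar\ell=\bar B=0$. Here $F_k=O(k^{-3/2})$, and $E_k=\ell_k+O(t_k)$ is bounded below. So $\sum t_kr_k^2<\infty$, and $\ell_k$ has a finite limit $\ell^*$. Monotonicity gives $E_k+\sum_{j>k}F_j\ge\ell^*$, so $\sqrt k\,(\ell_k-\ell^*)$ is bounded below.

(ii) Take $s=0$, $\bar\ell=\ell^*$, and $\bar B=0$. By \eqref{eq:eb1}, $F_k=O(t_kr_k^2+t_k^3)$. By (i), this is summable and $E_k$ is bounded below. So $\sum r_k^2<\infty$, and \eqref{eq:eb2} gives $\bq_k\to\bq^*$.

(iii) Take $s=\frac14$, $\bar\ell=\ell^*$, and $\bar B=\lim B_k$. By \eqref{eq:eb2}, $B_k-\bar B=O(\epsilon_k)$. Together with \eqref{eq:eb1}, this gives the summable bound
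\begin{equation*}
F_k=O(k^{-1/4}\epsilon_k^2+k^{-3/4}\epsilon_k)=O(r_k^2+k^{-5/4}).
\end{equation*}
Since $\sum r_k^2<\infty=\sum t_k^2$, we have $r_k\le t_k$ infinitely often, and $E_k=O(k^{-1/4})$ at those indices. So $\sum k^{1/4}r_k^2<\infty$.

Consequently,
\begin{equation*}
\sum\|\bx_k-\bx_{k-1}\|\le\sum t_kr_k\le\sum\big(k^{1/4}r_k^2+k^{-5/4}\big)<\infty .
\end{equation*}
Thus $\bx_k\to\bx^*$, and $\bu_k\to\bA\bx^*-\bb$ by \eqref{eq:dual}. Passing to the limit in \eqref{eq:stat} and \eqref{eq:normal} yields
\begin{equation*}
-\bA\T\bq^*\in\partial R(\bx^*),\qquad\bA\bx^*-\bb\in N_{\mathcal C}(\bq^*).
\end{equation*}
In the original variables, the first inclusion is \eqref{eq:locala}. The node and edge rows of the second are \eqref{eq:localb} and \eqref{eq:localc}. This proves (a).

\smallskip
\noindent{\em Step 4. Consensus and centralized stationarity:}
Sum coordinate $p$ of \eqref{eq:locala} over a node set $\mathcal S$. Edges inside $\mathcal S$ cancel by \eqref{eq:localc}, leaving
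\begin{equation}\label{eq:cut}
\sum_{l\in\mathcal S}\sum_{j\in\mathcal N_l\setminus\mathcal S}\xi_{lj,p}^*=\sum_{l\in\mathcal S}\big((\bX^{(l)}_{:,p})\T\bPsi_l^*-Ms_l\big).
\end{equation}
Here $s_l\in\partial g(w_{l,p}^*)$ if $p\le P$, and $s_l=0$ if $p=P+1$. Note that $|s_l|\le\lambda$ and $|\Psi_{l,i}^*|\le\bar\tau$.

Suppose that $w_{l,p}^*$ is not constant in $l$. Let $\mathcal S_+$ and $\mathcal S_-$ be the disjoint sets on which it is largest and smallest. By \eqref{eq:localc}, the left side of \eqref{eq:cut} equals $\pm\omega e(\mathcal S_\pm)$ for $\mathcal S=\mathcal S_\pm$.

One of these two sets has at most $L/2$ nodes. For that set, \eqref{eq:cut} gives $\omega e(\mathcal S)\le\Gamma|\mathcal S|$, so $\chi\omega\le\Gamma$.

Also, the largest value is positive or the smallest is negative. Accordingly, $s_l\ge0$ on $\mathcal S_+$ or $s_l\le0$ on $\mathcal S_-$. For the corresponding set, connectivity and \eqref{eq:cut} give $\omega\le\omega e(\mathcal S)\le\bar\tau\|\bX\T\|_\infty$.

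Both alternatives in \eqref{eq:threshold} thus fail, a contradiction. Hence all $\bw_l^*$ agree. Summing \eqref{eq:locala} over all nodes gives \eqref{eq:kkta}, since $\partial P_{\lambda,\gamma}(\bw^*)$ is convex. The other two conditions in \eqref{eq:kkt} are contained in (a).
\end{proof}

\section{Sharpness Results}
This section shows that the dependence on $\chi$ in \eqref{eq:threshold} cannot be removed.

\begin{proposition}\label{prop}
Let $L\ge2$, and let $\mathcal S$ attain the minimum in \eqref{eq:chi}. Take $M=P=1$, $\tau=\frac12$, and $\bX^{(l)}=[1\ \,1]$. Let $y^{(l)}=1$ on $\mathcal S$ and $y^{(l)}=0$ elsewhere. Suppose that $\chi\omega<\frac12$, $\beta c>1$, and $\beta d>4\omega$. Then, for every $\lambda>0$ and every initial point, the limit $\bz^*$ of Algorithm~\ref{alg} violates \eqref{eq:kktc} for every choice of $\bw^*$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm}(a), the limits exist and satisfy \eqref{eq:local}. If \eqref{eq:kktc} held, then $y^{(l)}-z_l^*$ would not depend on $l$. So $z_l^*$ would be a nonzero constant on a set $\mathcal T$ equal to $\mathcal S$ or to its complement. By \eqref{eq:localb}, $\Psi_l^*$ would be constantly $\frac12$ or constantly $-\frac12$ on $\mathcal T$. Applying \eqref{eq:cut} to $\mathcal T$ and the intercept, and using $|\xi_{lj,p}^*|\le\omega$, we would get
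\begin{equation*}
\tfrac12|\mathcal T|\le\omega e(\mathcal T)=\chi\omega|\mathcal S|<\tfrac12|\mathcal S|\le\tfrac12|\mathcal T|,
\end{equation*}
which is impossible.
\end{proof}

For these data, $\Gamma=\frac12+\lambda$. Whenever $\chi<1$, we can choose $\lambda$ and $\omega$ with $\omega>\Gamma$ and $\chi\omega<\frac12$. Taking $\beta=1$, $c=\sqrt{3/2}$, and $d=\sqrt{20}\,\omega$ then meets every hypothesis of \cite[Theorem 1]{dsad}, while its conclusion fails. One example is the path on four nodes with $\by=(1,1,0,0)\T$, $\lambda=0.1$, and $\omega=0.75$.

Letting $\lambda\to0$ shows that, on every graph with $L\ge2$, the condition $\chi\omega>\Gamma$ cannot be weakened to $\chi\omega>\kappa\Gamma$ for a constant $\kappa<1$, provided the graph is connected. The simulations in \cite{dsad} are unaffected by the correction. They use $\omega=\bar\tau\|\bX\T\|_\infty+M\lambda+1$, which satisfies the second alternative in \eqref{eq:threshold}.

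\section{Conclusion}
The convergence of DSAD follows from one inequality for the ordinary Lagrangian and the piecewise quadratic form of MCP and SCAD. The argument covers the whole primal and dual sequences and requires only $\beta c>1$ and $\beta d>4\omega$ on the schedule. The original consensus threshold is valid for all data exactly when the edge expansion is at least one. On any connected network, dividing that threshold by the edge expansion gives convergence to a centralized KKT point.

\end{document}
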